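# A SHORT PROOF OF TWO STRONG CONVERGENCE THEOREMS WITH EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi and Yao showed that, in a uniformly convex and uniformly smooth Banach space, the hybrid method and the shrinking projection method converge strongly to a common solution of a monotone equilibrium problem and a fixed point problem for a generalized nonexpansive type mapping. They assume that a common solution exists and that the parameters satisfy $\alpha_n\le a<1$ and $\lambda_n\ge b>0$. We give one short proof of both theorems, using only textbook properties of the duality mapping and the KKM lemma. A single weak cluster point yields strong convergence of the whole sequence, and the retraction onto the solution set is obtained from the limit. The same proof works if uniform smoothness is weakened to uniform Gâteaux differentiability of the norm, and if the two bounds hold together only for infinitely many $n$.

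*Mathematics Subject Classification*: 47H05, 47H09, 47J25.

*Key words and phrases*: Equilibrium problem, Fixed point, Hybrid method, Shrinking projection method, Sunny generalized nonexpansive retraction.

## 1. Introduction

Let $E$ be a real, smooth and uniformly convex Banach space with duality mapping $J:E\to E^*$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Let $C\subset E$ be a nonempty set whose image $JC$ is closed and convex. A mapping $S:C\to C$ is of *generalized nonexpansive type* if
$$\phi(Sx,Sy)+\phi(Sy,Sx)\le\phi(x,Sy)+\phi(y,Sx),\quad\forall x,y\in C. \tag{1.1}$$
We write $F(S)$ for its fixed point set. A bifunction $f:JC\times JC\to\mathbb R$ determines an equilibrium problem, with solution set
$$EP(f)=\{z\in C: f(Jz,Jy)\ge0,\ \forall y\in C\}.$$

Suppose that $E$ is uniformly smooth, that $f$ satisfies conditions (A1)–(A4) below, and that $F=F(S)\cap EP(f)$ is nonempty. Takahashi and Yao [21, Theorems 6.1 and 6.2] proved that two iterations, with parameters $0\le\alpha_n\le a<1$ and $\lambda_n\ge b>0$, converge strongly to $R_Fx$. Here $x$ is the starting point and $R_F$ is the sunny generalized nonexpansive retraction onto $F$. The first iteration is a hybrid method in the sense of [18], and the second is a shrinking projection method in the sense of [20]. Their proofs transfer $S$ to $E^*$ by duality theorems and draw on the theories of nonspreading mappings [16], retractions [12, 15] and resolvents [22]. The second theorem has a separate proof, based on Mosco convergence.

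The shortest earlier route that we know goes through the general convergence principles descending from Haugazeau [11]. See Combettes [8], Bauschke and Combettes [4, 5], and Aoyama, Kohsaka and Takahashi [2]; other formulations are [7, Theorem 22], [9, Proposition 2.5] and [17, Theorem 3.1]. On this route one first proves that the target set is closed and convex, so that the projection onto it exists. One then shows that every weak cluster point lies in the target and equals the projection of $x$. Finally, weak convergence is improved to strong convergence.

In this paper we show that most of these steps can be left out. In both methods, the inequality
$$\phi(x_n,z)\le\phi(x,z)-\phi(x,x_n) \tag{1.2}$$
holds for $z=x_{n+1}$ and for all $z\in F$. Hence $\phi(x,x_n)$ increases to a limit $d$. If we find just one $p\in F$ with $\phi(x,p)\le d$, then (1.2) gives $x_n\to p$, and the limit of (1.2) is the inequality that defines $R_Fx$. So we need not know that $JF$ is closed or convex, or that $R_F$ exists, and we never compare two cluster points. Duality theorems and Mosco convergence are not needed either. Everything we use about $f$ follows from one lemma, which also supplies the retractions occurring in the iterations.

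The simplification lies in this arrangement, and the individual estimates have earlier sources. Inequality (1.2) is standard for these methods. Bauschke, Chen and Wang [3] used it to show that the shrinking projection sequence in a Hilbert space is Cauchy; their argument needs nested sets, which the hybrid method does not provide. Treating nested and non-nested sets in one scheme goes back to [8]. For the shrinking method, a parameter condition along a subsequence appears in Kimura and Takahashi [14]. Further sources are named where they are used.

## 2. Preliminaries

From now on, $E$ is a real uniformly convex Banach space whose norm is uniformly Gâteaux differentiable. The latter condition holds in every uniformly smooth space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The duality mapping is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts; see [19].

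(J1) $E$ is reflexive, $J$ is a bijection of $E$ onto $E^*$, and $u\mapsto\frac12\|u\|^2$ is Gâteaux differentiable on $E^*$ with derivative $J^{-1}u$.

(J2) If $\{a_n\}$ and $\{b_n\}$ are bounded in $E$ and $a_n-b_n\to0$, then $Ja_n-Jb_n\rightharpoonup0$.

By its definition, $\phi(\cdot,y)$ is convex and is Lipschitz on bounded sets. The definition also gives
$$\phi(x,y)\ge(\|x\|-\|y\|)^2 \tag{2.1}$$
and
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{2.2}$$

**Lemma 2.1** (Kamimura and Takahashi [13]). *If $\{a_n\}$ and $\{b_n\}$ are bounded in $E$ and $\phi(a_n,b_n)\to0$, then $a_n-b_n\to0$. In particular, each of the conditions $\phi(a,b)\le0$ and $\langle a-b,Ja-Jb\rangle\le0$ implies $a=b$.*

*Proof.* Otherwise, along a subsequence, $\|a_n-b_n\|\ge\varepsilon>0$ and $\|b_n\|\to r$. By (2.1), $\|a_n\|\to r$. Hence $r>0$ and $\langle a_n,Jb_n\rangle\to r^2$. From
$$\|a_n+b_n\|\|b_n\|\ge\langle a_n+b_n,Jb_n\rangle\to2r^2$$
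we get $\|a_n+b_n\|\to2r$, contrary to uniform convexity. For the last assertion, take constant sequences and note that $2\langle a-b,Ja-Jb\rangle=\phi(a,b)+\phi(b,a)$. ∎

The KKM lemma will serve only to show that the iterations are defined.

**Theorem 2.2** (Fan [10]). *Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $M_v$, $v\in K$, be closed sets, at least one of which is compact. If the convex hull of any $v_1,\dots,v_m\in K$ is contained in $M_{v_1}\cup\dots\cup M_{v_m}$, then $\bigcap_{v\in K}M_v\ne\emptyset$.*

The conditions on $f$ are the usual ones. For all $u,v,w\in JC$:

(A1) $f(u,u)=0$;

(A2) $f(u,v)+f(v,u)\le0$;

(A3) $\limsup_{t\downarrow0}f((1-t)u+tw,v)\le f(u,v)$;

(A4) $f(u,\cdot)$ is convex and lower semicontinuous.

## 3. Resolvents and Retractions

The next lemma is known; see [1, 6, 22]. For completeness we prove it, by the classical combination of the KKM lemma with Minty's argument along segments.

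**Lemma 3.1.** *Let $JC$ be closed and convex, let $f$ satisfy (A1)–(A4), and let $EP(f)\ne\emptyset$. For each $x\in E$ and $\lambda>0$, exactly one point $z=T_\lambda x$ of $C$ satisfies*
$$f(Jz,Jy)+\frac1\lambda\langle z-x,Jy-Jz\rangle\ge0,\quad\forall y\in C. \tag{3.1}$$
*The fixed point set of $T_\lambda$ is $EP(f)$. If $z=T_\lambda x$ and $z'=T_\mu x'$, then*
$$\Big\langle\frac{x-z}{\lambda}-\frac{x'-z'}{\mu},\,Jz-Jz'\Big\rangle\ge0. \tag{3.2}$$

*Proof.* For $u,v\in JC$ put
$$h(u)=\tfrac12\|u\|^2-\langle x,u\rangle,\qquad g(v,u)=\lambda f(v,u)+h(u)-h(v),$$
and let $M_v=\{u\in JC: g(v,u)\le0\}$. The bifunction $g$ inherits (A1), (A2) and (A4). So each $M_v$ is closed and convex, hence weakly closed. For $q\in EP(f)$, the set $M_{Jq}$ lies in the bounded set $\{h\le h(Jq)\}$, and is therefore weakly compact. If $u=\sum t_iv_i$ is a convex combination of points of $JC$, then
$$\sum t_i\,g(v_i,u)\le-\sum t_i\,g(u,v_i)\le-g(u,u)=0,$$
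so $u$ lies in some $M_{v_i}$. By Theorem 2.2, there is a point $u$ common to all $M_v$.

For $v\in JC$ and $0<t<1$, put $v_t=(1-t)u+tv$. By (A1), (A4) and $u\in M_{v_t}$,
$$0=\lambda f(v_t,v_t)\le t\lambda f(v_t,v)+(1-t)\big(h(v_t)-h(u)\big).$$
Divide by $t$ and let $t\downarrow0$. By (A3) and (J1), $0\le\lambda f(u,v)+\langle J^{-1}u-x,v-u\rangle$. Thus $z=J^{-1}u$ satisfies (3.1).

Now let $z$ and $z'$ be any solutions of (3.1) for $(x,\lambda)$ and $(x',\mu)$. Take $y=z'$ in the first inequality and $y=z$ in the second, add, and use (A2). This gives (3.2). When $(x',\mu)=(x,\lambda)$, it reads $\langle z-z',Jz-Jz'\rangle\le0$, so the solution is unique. Finally, $z=x$ is a solution exactly when $x\in EP(f)$. ∎

Let $D$ be a nonempty subset of $E$. As in [21, (3.8)], we call $R:E\to D$ a *sunny generalized nonexpansive retraction* if
$$\langle x-Rx,JRx-Jy\rangle\ge0,\quad\forall x\in E,\ y\in D. \tag{3.3}$$
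For a given $x$, at most one point of $D$ can serve as $Rx$: adding the inequalities for two such points $z,z'$ gives $\langle z-z',Jz-Jz'\rangle\le0$. If $x\in D$, that point is $x$. Hence $R$, if it exists, is unique and is a retraction. We denote it by $R_D$. Lemma 3.1 with $C=D$ and $f=0$ shows that *$R_D$ exists whenever $JD$ is closed and convex.*

**Remark 3.2.** This definition agrees with that of [12], which asks for a retraction such that $\phi(Rx,y)\le\phi(x,y)$ for $y\in D$, and $Rx_t=Rx$ for $x_t=Rx+t(x-Rx)$, $t\ge0$. Indeed, (3.3) gives the first property by (2.2) and the second by uniqueness. Conversely, the two properties give $\phi(Rx,y)\le\phi(x_t,y)$, and the right derivative at $t=0$ gives (3.3).

## 4. Strong Convergence Theorems

We treat the two methods together. In the proof, the induction and the estimates leading to (4.4) are shortened forms of those in [18, 21]. The verification of $Sp=p$ is the argument of Kohsaka and Takahashi [16], carried out directly for $S$. The verification of $T_1p=p$ is the usual demiclosedness argument for maximal monotone operators.

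**Theorem 4.1.** *Let $E$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and let $C\subset E$ have closed and convex image $JC$. Assume that $f:JC\times JC\to\mathbb R$ satisfies (A1)–(A4), that $S:C\to C$ satisfies (1.1), and that $F=F(S)\cap EP(f)\ne\emptyset$. Let $\alpha_n\in[0,1]$ and $\lambda_n>0$, and assume that for some $a<1$ and $b>0$ there are infinitely many $n$ with both*
$$\alpha_n\le a\quad\text{and}\quad\lambda_n\ge b. \tag{4.1}$$
*Given $x\in E$, put $D_0=C$ and, for $n\ge0$,*
$$\begin{cases}
x_n=R_{D_n}x,\qquad z_n=T_{\lambda_n}x_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)Sz_n,\\
C_n=\{z\in C:\phi(y_n,z)\le\phi(x_n,z)\},\\
Q_n=\{z\in C:\langle x-x_n,Jx_n-Jz\rangle\ge0\},\\
D_{n+1}=C_n\cap Q_n\quad\text{or}\quad D_{n+1}=C_n\cap D_n,
\end{cases}$$
*with either choice allowed at each step. Then $\{x_n\}$ is well defined, the retraction $R_F$ exists, and $x_n\to R_Fx$.*

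*Proof.* We first show by induction that $JD_n$ is closed and convex and that $F\subset D_n$. This is true for $n=0$. If it is true for $n$, then $x_n$, $z_n$ and $y_n$ are defined, and $D_n\subset Q_n$ by (3.3). Let $q\in F$. Taking $x'=z'=q$ in (3.2) gives $\langle x_n-z_n,Jz_n-Jq\rangle\ge0$. So (1.1) for the pair $z_n,q$, followed by (2.2), yields
$$\phi(Sz_n,q)\le\phi(z_n,q)\le\phi(x_n,q)-\phi(x_n,z_n). \tag{4.2}$$
By convexity of $\phi(\cdot,q)$, we get $q\in C_n$. Hence, for either choice,
$$F\subset D_{n+1}\subset C_n\cap Q_n .$$
The conditions defining $C_n$ and $Q_n$ are continuous affine inequalities in $Jz$, since the terms $\|z\|^2$ cancel in the former. Thus $JD_{n+1}$ is closed and convex, and the induction is complete.

Put $d_n=\phi(x,x_n)$. By (2.2), the definition of $Q_n$ says that
$$\phi(x_n,z)\le\phi(x,z)-d_n,\quad\forall z\in Q_n. \tag{4.3}$$
Fix $q\in F$. Taking $z=q$ and using (4.2) and (2.1), we see that $\{d_n\}$, $\{x_n\}$, $\{z_n\}$, $\{Sz_n\}$ and $\{y_n\}$ are bounded. Taking $z=x_{n+1}\in C_n\cap Q_n$, we get
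$$0\le\phi(y_n,x_{n+1})\le\phi(x_n,x_{n+1})\le d_{n+1}-d_n .$$
So $d_n$ increases to a finite limit $d$. By Lemma 2.1, both $y_n-x_{n+1}$ and $x_n-x_{n+1}$ tend to $0$, and hence $x_n-y_n\to0$.

Next we find one point $p\in F$ with $\phi(x,p)\le d$. Since $\{Jx_n\}$ is bounded and $JC$ is weakly closed, there are $p\in C$ and a subsequence of indices satisfying (4.1) along which $Jx_n\rightharpoonup Jp$. Until $p\in F$ is proved, all limits are taken along this subsequence. As $d_n=\|x\|^2-2\langle x,Jx_n\rangle+\|Jx_n\|^2$, weak lower semicontinuity of the norm gives $\phi(x,p)\le d$. By (4.1), and then by (4.2) and the Lipschitz property of $\phi(\cdot,q)$,
$$x_n-Sz_n=\frac{x_n-y_n}{1-\alpha_n}\to0,\qquad \phi(x_n,z_n)\le\phi(x_n,q)-\phi(Sz_n,q)\to0 .$$
Therefore Lemma 2.1 and (J2) give
$$x_n-z_n\to0,\quad z_n-Sz_n\to0,\quad Jz_n\rightharpoonup Jp,\quad JSz_n\rightharpoonup Jp. \tag{4.4}$$
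Inequality (1.1) for the pair $z_n,p$ can be written as
$$\|Sp\|^2-\|p\|^2-2\langle Sp-p,JSz_n\rangle\le\phi(z_n,Sp)-\phi(Sz_n,Sp).$$
By (4.4), the left side tends to $\phi(Sp,p)$ and the right side to $0$. So $Sp=p$. Similarly, (3.2) gives
$$\Big\langle\frac{x_n-z_n}{\lambda_n}-(p-T_1p),\,Jz_n-JT_1p\Big\rangle\ge0 .$$
By (4.4) and $\lambda_n\ge b$, in the limit this becomes $\langle p-T_1p,Jp-JT_1p\rangle\le0$. So $T_1p=p$, and $p\in F$.

Finally, we return to the whole sequence. Since $p\in F\subset Q_n$ for every $n$, (4.3) gives
$$\phi(x_n,p)\le\phi(x,p)-d_n\le d-d_n\to0 .$$
Thus $x_n\to p$ by Lemma 2.1. For any $z\in F$, letting $n\to\infty$ in (4.3) now gives
$$\phi(p,z)\le\phi(x,z)-d\le\phi(x,z)-\phi(x,p).$$
By (2.2), this means that $\langle x-p,Jp-Jz\rangle\ge0$. As $x\in E$ was arbitrary, the mapping $x\mapsto p$ satisfies (3.3) with $D=F$. Hence $R_F$ exists and $p=R_Fx$. ∎

The two theorems of Takahashi and Yao are special cases.

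**Theorem 4.2** (Takahashi and Yao [21, Theorems 6.1 and 6.2]). *Suppose that $E$ is uniformly convex and uniformly smooth, that $C\subset E$ is closed, and that $JC$ is closed and convex. Let $f$ satisfy (A1)–(A4), let $S:C\to C$ be of generalized nonexpansive type, and let $F(S)\cap EP(f)\ne\emptyset$. Take $x\in C$ and parameters with $0\le\alpha_n\le a<1$ and $\lambda_n\ge b>0$ for all $n$. Form $z_n$, $y_n$, $C_n$ and $Q_n$ from $x_n$ as in Theorem 4.1. Then each of the following sequences converges strongly to $R_{F(S)\cap EP(f)}x$:*

(1) *the hybrid sequence, given by $x_0=x$ and $x_{n+1}=R_{C_n\cap Q_n}x$ for $n\ge0$;*

(2) *the shrinking projection sequence, given by $x_1=x$, $D_1=C$, $D_{n+1}=C_n\cap D_n$ and $x_{n+1}=R_{D_{n+1}}x$ for $n\ge1$.*

*Proof.* Since $x\in C$, we have $R_Cx=x$. For (1), apply Theorem 4.1 with the first choice of $D_{n+1}$ at every step. For (2), make the second choice at every step and shift the index by one. ∎
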